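# OPTIMAL HARDNESS OF ε-OPTIMAL SOLUTIONS TO DISTANCE GEOMETRY PROBLEMS ON THE LINE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study distance geometry problems that have an exact solution on the real line and whose distances belong to a fixed finite set of positive integers with largest element $\Delta$. Placing all atoms at one point gives an ε-optimal solution with $\varepsilon=\Delta$. We prove that for every fixed $\eta\in(0,1)$ and dimension $p$ there is a set of distances for which it is NP-hard to reach $\varepsilon=(1-\eta)\Delta$ in $\mathbb R^p$. For every set of two distances we also determine the value of ε at which the problem passes from NP-hard to polynomial. For distances 1 and 2 and positions in $\mathbb R$ this value is $2/3$, and the corresponding threshold for the relative error is $1/2$.

## 1 Introduction

Recovering positions from a partial list of distances is a basic step in molecular modeling and sensor localization, and its one-dimensional form occurs in clock synchronization. Surveys are given by Crippen and Havel [3] and by Liberti, Lavor, Maculan, and Mucherino [7].

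The data of a distance geometry problem are a set $\mathcal S$ of pairs of distinct atoms and one distance $\delta_{i,j}$ for each pair in $\mathcal S$. Positions $x_1,\ldots,x_n$ in $\mathbb R^p$ form an *ε-optimal solution* if

$$\bigl|\,\|x_i-x_j\|-\delta_{i,j}\bigr|\le\varepsilon,\qquad (i,j)\in\mathcal S, \tag{1.1}$$

and an *exact solution* if this holds with $\varepsilon=0$. If no distance exceeds $\Delta$, then $x_1=\cdots=x_n$ satisfies (1.1) with $\varepsilon=\Delta$.

Moré and Wu [9, Theorem 2.2] showed that finding an ε-optimal solution in $\mathbb R$ is NP-hard. Their distances come from the $n$ integers of a set partition problem, and their tolerance is below $1/(2n)$. Saxe [12] used the distances 1 and 2 and measured the relative error, which amounts to replacing ε by $\varepsilon\delta_{i,j}$ in (1.1). He stated NP-hardness for relative error $1/9$, and in a technical report for every relative error below $1/8$. Kupperschmitt and Liberti [6] review these arguments. We know of no better published bound on the line. The results of Matoušek and Sidiropoulos [8] concern the distortion of complete metrics, for which exact solutions are easy to find when they exist.

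More is known if the exact solution is allowed to lie in the plane. Fei, Minzer, and Wang [5] and OpenAI [10] proved that it is NP-hard to color a 3-colorable graph with any fixed number of colors. Such a graph, with unit distances, has an exact solution on the vertices of a triangle, while a solution in fixed dimension with fixed $\varepsilon<1$ yields a coloring with boundedly many colors. This argument does not apply to the line, where a problem with a single distance is solved by testing whether a graph is bipartite.

We show that the trivial tolerance cannot be improved on the line either. Our main result, Theorem 6.2, is that for every $\eta\in(0,1)$ and $p\ge1$ there is a finite set $D$ of positive integers, with largest element $\Delta$, for which it is NP-hard to distinguish problems with an exact solution in $\mathbb R$ from problems with no $(1-\eta)\Delta$-optimal solution in $\mathbb R^p$. In particular, every relative error below 1 is NP-hard to attain for a suitable $D$.

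The set $D$ has to depend on η unless P = NP. The relevant parameter is the number $m$ of different exponents with which 2 divides the elements of $D$: the tolerance $(1-2^{-m})\Delta$ can be attained in polynomial time whenever an exact solution in $\mathbb R$ exists. When $D$ has two elements we find the exact threshold in every fixed dimension. For Saxe's distances 1 and 2 on the line, the threshold for the relative error is $1/2$.

Our proof builds on the reduction of OpenAI [10]. From that work we take the layered label cover problem, which goes back to Dinur, Guruswami, Khot, and Regev [4], the alignment of short lists of labels, the geometric weights on coefficients, and the passage from an independent set to a Lipschitz function. The functions in [10] are Lipschitz in all variables. An exact distance δ permits only motions by multiples of $2\delta$, so each of our functions is Lipschitz in one direction and uncontrolled in the others. The main new step shows that two such functions, belonging to different distances, are almost uncorrelated. A smoothing argument takes the place of the junta theorem used in [10].

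Section 2 contains the polynomial algorithm. Section 3 treats label cover and alignment, and Section 4 proves the correlation estimate. The distance constraints are constructed in Section 5, and the hardness results follow in Section 6.

## 2 Approximate Solutions

Throughout, $D$ is a fixed finite set of positive integers and $\Delta=\max D$. A *$D$-problem* is a distance geometry problem with all distances in $D$. The *level* of δ is the largest integer ν such that $2^\nu$ divides δ.

Let $\nu_1<\cdots<\nu_m$ be the levels that occur in $D$. The *model problem* $\mathcal T_D$ has the strings in $\{0,1\}^m$ as atoms. Two strings that first differ in position $l$ receive one constraint for each $\delta\in D$ of level $\nu_l$. Thus, in the model problem only, a pair may carry several constraints. Let $\varepsilon_p(D)$ be the least ε for which $\mathcal T_D$ has an ε-optimal solution in $\mathbb R^p$. An elementary parity argument transfers solutions of the model problem to other problems.

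**Theorem 2.1** *Given a $D$-problem that has an exact solution in $\mathbb R$, we can compute in polynomial time a map from its atoms to those of $\mathcal T_D$ that sends each constraint to a constraint with the same distance. Hence an ε-optimal solution in $\mathbb R^p$ can be found in polynomial time for every fixed $\varepsilon>\varepsilon_p(D)$, and also for $\varepsilon=(1-2^{-m})\Delta$.*

*Proof.* We seek a string $b_i$ for each atom $i$. If $\delta_{i,j}$ has level $\nu_l$, we require that $b_i$ and $b_j$ agree before position $l$ and differ in position $l$. These are linear equations modulo 2. To see that they are consistent, translate each connected component of an exact solution so that its positions are nonnegative integers, and let $b_i$ consist of the binary digits of $x_i$ with weights $2^{\nu_1},\ldots,2^{\nu_m}$.

We solve the equations and compose the result with a fixed rational placement of $\mathcal T_D$. For the last claim, place the $2^m$ strings on a line with spacing $2^{-m}\Delta$. All their distances lie between $2^{-m}\Delta$ and $(1-2^{-m})\Delta$, so no error exceeds $(1-2^{-m})\Delta$. ∎

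For $D=\{1,2\}$ the model problem is a quadrilateral with sides 1 and diagonals 2. In any placement $x_1\le x_2\le x_3\le x_4$ on the line, one of the pairs $x_1,x_3$ and $x_1,x_4$ is a side, and $x_2$ divides this side into a side and a diagonal. Hence $1+\varepsilon\ge3-2\varepsilon$ for the absolute error, and $1+\varepsilon\ge3(1-\varepsilon)$ for the relative error. The placements $0,\frac13,\frac43,\frac53$ and $0,\frac12,1,\frac32$, with diagonals $x_1,x_3$ and $x_2,x_4$, attain these bounds. For $p\ge2$ a square is optimal, because the sum of the squared diagonals never exceeds the sum of the squared sides. Therefore

$$\varepsilon_1(\{1,2\})=\tfrac23,\qquad \varepsilon_p(\{1,2\})=3\sqrt2-4\quad(p\ge2), \tag{2.1}$$

and the least relative error on the line is $1/2$.

## 3 Label Alignment

A *label cover problem* consists of disjoint finite sets $U,V$, finite alphabets $\Sigma_U,\Sigma_V$, and a nonempty list of tests $c=(u_c,v_c,\pi_c)$, where $u_c\in U$, $v_c\in V$, and $\pi_c:\Sigma_U\to\Sigma_V$. A labeling of $U\cup V$ passes $c$ if $\pi_c$ maps the label of $u_c$ to the label of $v_c$. The *value* is the largest fraction of tests passed by a labeling. The following is the standard consequence of the PCP theorem [1] and parallel repetition [11].

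**Theorem 3.1** *For every $\sigma\in(0,1)$ there are alphabets for which it is NP-hard to distinguish label cover problems of value 1 from those of value at most σ.*

For a tuple $q$ of elements of $U\cup V$, let $L_q$ be the product of the corresponding alphabets. If $q'$ arises from $q$ by replacing one entry $u_c$ with $v_c$, then applying $\pi_c$ in that position gives a map $L_q\to L_{q'}$. We call this map a *link*.

A *chain* with $r$ layers is given by $r-1$ independent, uniformly chosen tests $c_h$, with endpoints $u_h,v_h$. Its layers are

$$q_j=(v_1,\ldots,v_{j-1},u_j,\ldots,u_{r-1}),\qquad j\in[r]=\{1,\ldots,r\}.$$

The set $L_j=L_{q_j}$ does not depend on the chain. For $i\le j$, composition of the links of the chain gives $\pi_{i,j}:L_i\to L_j$.

A *local list system* with parameters $s,d$ assigns to each nonempty $I\subseteq[r]$ with $|I|\le s$ a set $A_I\subseteq L_{\max I}$ of at most $d$ labels. This set may depend on the chain only through $q_{\min I}$ and the tests $c_h$ with $\min I\le h<\max I$. We write $\bar A_I$ for its image in $L_r$.

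The next result is a form of the separation and alignment lemmas of OpenAI [10]. We include a proof. It uses the minimax theorem and Ramsey's theorem, as in [10], but ends with a finite count of the type found in Hilbert's inequality.

**Theorem 3.2** *For all $s\ge2$, $d\ge1$, and $\eta\in(0,1)$ there are $r$, $\sigma>0$, and a distribution μ on the $s$-subsets of $[r]$ with the following property. Take any label cover problem of value at most σ and any local list system. With probability at least $1-\eta$ over the chain and an independent $B\sim\mu$, there is a map $e:L_r\to B$ such that*

$$e(\bar A_I)\subseteq I\qquad\text{for all nonempty } I\subseteq B. \tag{3.1}$$

*Proof.* A *pattern* $\mathcal N$ assigns to each $(s-1)$-subset of $[r]$ a set of at most $2^sd$ elements of $[r]$. For $1\le k<s$, call $B=\{b_1<\cdots<b_s\}$ *$k$-bad* if

$$\mathcal N(B\setminus\{b_k\})\cap\mathcal N(B\setminus\{b_{k+1}\})\cap[b_k,b_{k+1}]\ne\emptyset,$$

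and *bad* if it is $k$-bad for some $k$. We first show that for large $r$ there is a distribution μ under which $B$ is bad with probability at most $\eta/2$, whatever the pattern.

If there is no such μ, the minimax theorem gives a random pattern for which every $B$ is bad with probability greater than $\eta/2$. Color $B$ with an index $k$ for which it is $k$-bad with probability greater than $\eta/(2s)$. Given $n$, and $r$ large enough, Ramsey's theorem yields $n+s-2$ integers all of whose $s$-subsets have the same color $k$. Let $B_0$ consist of the first $k-1$ and the last $s-k-1$ of these integers. Let $t_1<\cdots<t_n$ be the others, and put $\mathcal N_l=\mathcal N(B_0\cup\{t_l\})$. For $l<l'$, the set $B_0\cup\{t_l,t_{l'}\}$ is $k$-bad exactly when some $t\in\mathcal N_l\cap\mathcal N_{l'}$ lies in $[t_l,t_{l'}]$.

Give the pair $l<l'$ the weight $1/(l'-l)$. The total weight is at least $n(\ln n-1)$. Now fix a pattern and an integer $t$, and suppose that $t\in\mathcal N_l$ for $n_t$ indices $l$. List those with $t_l\le t$ as $l_1>l_2>\cdots$, and those with $t_l\ge t$ as $l'_1<l'_2<\cdots$. If $l_i<l'_j$, then

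$$l'_j-l_i\ge\max\{1,i+j-2\}\ge\tfrac12\max\{i,j\}.$$

The pairs made $k$-bad by $t$ therefore have weight at most $\sum_{i,j\le n_t}2/\max\{i,j\}\le4n_t$. Summing over $t$ and taking expectations, we obtain

$$\frac{\eta}{2s}\,n(\ln n-1)\le4\cdot2^sd\,n.$$

This is false for large $n$. We have thus fixed $r$ and μ.

Next let $h=\max I<\min I'$, and condition on all tests except $c_h$. Then $A_I$ is a function of $u_h$, and $A_{I'}$ is a function of $v_h$. Label each element of $U\cup V$ with the $h$-th entry of a random member of its list, or arbitrarily if it has no list or the list is empty. If $\bar A_I$ meets $\bar A_{I'}$, this labeling passes $c_h$ with probability at least $d^{-2}$. Hence the two sets meet with probability at most $d^2\sigma$. Choose $\sigma=\eta/(2\cdot4^rd^2)$. With probability at least $1-\eta/2$, all such pairs of sets are disjoint.

Fix a chain with this property. For each label $a$ in some $\bar A_I$, put $t(a)=\max\{\min I:a\in\bar A_I\}$. Disjointness gives $\min I\le t(a)\le\max I$ whenever $a\in\bar A_I$. Consider the pattern

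$$\mathcal N(B')=\{t(a):a\in\bar A_I\text{ for some }I\subseteq B'\}.$$

With probability at least $1-\eta/2$, the set $B$ is not bad for this pattern. In that case, let $a\in\bar A_I$ for some $I\subseteq B$, and choose $k$ with $t(a)\in[b_k,b_{k+1}]$. There is $b\in\{b_k,b_{k+1}\}$ with $t(a)\notin\mathcal N(B\setminus\{b\})$. Every $I\subseteq B$ with $a\in\bar A_I$ then contains $b$, and we set $e(a)=b$. On the remaining labels $e$ is arbitrary. ∎

The constants in Theorem 3.2 do not depend on the alphabets. The same will be true in the next section, so Theorem 3.1 can be invoked last.

## 4 Smoothing and Correlation

Let $L$ be a finite set. We write a point of $(\mathbb R^2)^L$ as $X=(y,z)$ with $y,z\in\mathbb R^L$. A function is *periodic* if it is unchanged by $(y,z)\mapsto(y+n,z+n)$ for all $n\in\mathbb Z^L$. All Lipschitz constants refer to the maximum norm.

**Definition 4.1** *Two periodic Borel functions $\Phi,\Psi:(\mathbb R^2)^L\to[-1,1]$ form a Λ-pair if Φ is Λ-Lipschitz in $y$ for each $z$, and Ψ is Λ-Lipschitz in $z$ for each $y$.*

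To obtain derivatives in both directions we smooth these functions. For $0<\theta\le1$, let $\zeta=(\zeta^1,\zeta^2)$ have $2|L|$ independent entries with density $\rho(t)=\theta^{-1}\cos^2(\pi t/(2\theta))$ on $[-\theta,\theta]$. For a bounded Borel function $g$, put

$$\langle g\rangle(X)=\mathbb E\,g(X+\zeta).$$

This function is continuously differentiable. Its partial derivatives are the inner products of $g(X+\zeta)$ with the values of $-\rho'/\rho$ at the entries of ζ. These values are independent, with mean zero and variance $\pi^2/\theta^2$. With the notation $|\nabla_aF|=|\partial_{y_a}F|+|\partial_{z_a}F|$, Bessel's inequality gives, at every point,

$$\Bigl(\sum_{a\in L}|\nabla_a\langle g\rangle|^2\Bigr)^{1/2}\le C\sup|g|,\qquad C=\frac{\sqrt2\,\pi}{\theta}. \tag{4.1}$$

We also use the Gaussian covariance identity (see Bobkov, Götze, and Houdré [2]). If $Z,Z'$ are independent standard Gaussian vectors and $f,g$ have bounded continuous gradients, then

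$$\operatorname{Cov}(f(Z),g(Z))=\int_0^1\mathbb E\,\nabla f(Z)^T\nabla g\bigl(tZ+\sqrt{1-t^2}\,Z'\bigr)\,dt.$$

Choose $t$ uniformly, and apply the normal distribution function, whose derivative is less than 1, to each entry of $Z$ and of $tZ+\sqrt{1-t^2}Z'$. We obtain dependent vectors $h,h'$, each uniform on $[0,1]^L$, such that all continuously differentiable $f,g$ satisfy

$$|\operatorname{Cov}(f(h),g(h))|\le\mathbb E\sum_a|\partial_af(h)|\,|\partial_ag(h')|. \tag{4.2}$$

Let $z$ and $h''$ be uniform on $[0,1]^L$, with $z$, $(h,h')$, $h''$, and ζ independent. Put $y=z+h$ and

$$w=(y,z),\qquad w'=(z+h',z),\qquad w''=(y-h'+h'',\,y-h'). \tag{4.3}$$

**Theorem 4.2** *If $\Phi,\Psi$ form a Λ-pair, $F=\langle\Phi\rangle$, and $G=\langle\Psi\rangle$, then*

$$|\operatorname{Cov}(\Phi(w+\zeta),\Psi(w+\zeta))|\le2\Lambda\theta+\mathbb E\sum_a|\partial_{y_a}F(w)|\,|\nabla_aG(w')|+\mathbb E\sum_a|\partial_{z_a}G(w)|\,|\nabla_aF(w'')|.$$

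*Proof.* The variables $\Phi(w+(0,\zeta^2))$ and $\Psi(w+(\zeta^1,0))$ are independent given $w$. They differ from $\Phi(w+\zeta)$ and $\Psi(w+\zeta)$ by at most $\Lambda\theta$. The conditional covariance given $w$ is therefore at most $2\Lambda\theta$ in absolute value, and it remains to bound $\operatorname{Cov}(F(w),G(w))$.

Let $\bar F(z)=\mathbb E_{h''}F(z+h'',z)$. Then

$$\operatorname{Cov}(F(w),G(w))=\mathbb E\operatorname{Cov}(F(w),G(w)\mid z)+\operatorname{Cov}(\bar F(z),G(w)).$$

Inequality (4.2) bounds the first term by the first sum in the theorem.

For the second term, let $\hat y$ be $y$ modulo 1. This vector is independent of $z$, so the term equals $\mathbb E\operatorname{Cov}(\bar F(z),G(w)\mid\hat y)$. The vector $\hat y$ is also independent of $(h,h',h'')$, and periodicity gives $G(w)=G(\hat y,\hat y-h)$ and $\bar F(z)=\bar F(\hat y-h)$. A second use of (4.2) yields the bound

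$$\mathbb E\sum_a|\partial_{z_a}G(w)|\,|\partial_a\bar F(y-h')|.$$

Since $|\partial_a\bar F(y-h')|\le\mathbb E_{h''}|\nabla_aF(w'')|$, the proof is complete. ∎

In each sum of Theorem 4.2, one factor is bounded in $\ell_1$ and the other in $\ell_2$. A large covariance thus requires a label at which *both* functions have a large derivative. After a small change in $y$ this label is still detected by $F$, and after a small change in $z$ it is still detected by $G$. We now combine this observation with Theorem 3.2.

A family of functions $\phi_q$, indexed by the tuples $q$ of a given length and defined on arrays indexed by $L_q$, is *consistent* if $\phi_q(X\circ\pi)=\phi_{q'}(X)$ for every link $\pi:L_q\to L_{q'}$. Two consistent families $\phi,\psi$ are *Λ-admissible* if $\phi_q,\psi_q$ form a Λ-pair for every $q$. We write $X+\frac12$ for the result of adding $\frac12$ to all entries of both $y$ and $z$.

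**Theorem 4.3** *For all $\Lambda\ge1$ and $\gamma\in(0,1)$ there are $r$, $R_0$, and $\sigma>0$ with the following property. For every label cover problem of value at most σ there are a random variable ω, a tuple $q$ of length $r-1$ determined by ω, and a random $X\in(\mathbb R^2)^{L_q}$ with entries bounded by $R_0$, such that all Λ-admissible families satisfy*

$$\mathbb E[\psi_q(X+\tfrac12)\mid\omega]=\mathbb E[\psi_q(X)\mid\omega], \tag{4.4}$$

$$\mathbb E\,\bigl|\operatorname{Cov}(\phi_q(X),\psi_q(X)\mid\omega)\bigr|\le\gamma. \tag{4.5}$$

*Proof.* Let $\theta=\gamma/(4\Lambda)$, and take $C$ from (4.1). Choose $\tau>0$ with $2\tau\Lambda+C\sqrt{2\tau\Lambda}\le\gamma/8$, and put

$$K=\Bigl\lceil\frac\Lambda\tau+\frac{C^2}{\tau^2}\Bigr\rceil,\qquad M=\Bigl\lceil\frac{3C\Lambda}\tau\Bigr\rceil,\qquad\eta=\frac\gamma{24C\Lambda},\qquad\lambda=\frac\eta K.$$

Let $P$ be the distribution on $\{0,\ldots,2M\}$ with $P(t)$ proportional to $\lambda^t$. Choose $s\ge2$ with $sP(2M)\ge1/\eta$. Theorem 3.2, with $d=s(2M)^sK$, provides $r$, σ, and μ.

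*The distribution.* Draw a chain and $B\sim\mu$. Independently for each $i\in[r]$, draw $w_i,w_i',w_i'',\zeta_i$ on $L_i$ as in (4.3), and put $(y_i,z_i)=w_i+\zeta_i$. The entries of $y_i,z_i$ lie in $[-3,3]$. We call all these choices the *data*. For $k\in\{0,\ldots,2M\}^r$ define

$$X(k)=\sum_{i=1}^r\Bigl(\frac{\min\{k_i,M\}}M\,y_i,\ \frac{\max\{k_i-M,0\}}M\,z_i\Bigr)\circ\pi_{1,i}.$$

Lowering one $k_i$ by 1 changes only the $y$-part or only the $z$-part of $X(k)$, and by at most $3/M$.

Choose $j\in B$ uniformly and set $k_j=2M$. Draw $k_i$ independently from $P$ for $i\in B\setminus\{j\}$, and set $k_i=0$ outside $B$. For any function $H$,

$$\mathbb E[H(k,j)\mid\text{data}]=\frac1{sP(2M)}\sum_k\ \prod_{i\in B}P(k_i)\sum_{j:\,k_j=2M}H(k,j), \tag{4.6}$$

where $k$ ranges over the vectors supported in $B$.

Take $q=q_1$, $X=X(k)$, and $R_0=3s$. Let ω consist of the chain, $B$, $j$, $k$, and the $(y_i,z_i)$ with $i\ne j$. Modulo periods, $w_j+\frac12$ has the same law as $w_j$. This proves (4.4).

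*The lists.* For any $k,j$ with $k_j=2M$, regard $\phi_q(X(k))$ and $\psi_q(X(k))$ as functions of $(y_j,z_j)$. They form a Λ-pair $\Phi_{k,j},\Psi_{k,j}$. We apply Theorem 4.2 to this pair, conditionally on ω. For $a\in L_j$ put

$$\xi_a=|\partial_{y_a}\langle\Phi_{k,j}\rangle(w_j)|,\qquad\xi'_a=|\nabla_a\langle\Psi_{k,j}\rangle(w'_j)|.$$

We shall prove that $\mathbb E\sum_a\xi_a\xi'_a\le\gamma/4$. The same proof bounds the other sum of Theorem 4.2, after exchanging φ with ψ and $y$ with $z$, and replacing $w'$ by $w''$. Since $2\Lambda\theta=\gamma/2$, this gives (4.5).

The Lipschitz condition gives $\sum\xi_a\le\Lambda$, and (4.1) gives $\sum(\xi_a')^2\le C^2$. Hence the sets

$$\mathcal A(k,j)=\{a:\min\{\xi_a,\xi'_a\}\ge2\tau\},\qquad\mathcal L(k,j)=\{a:\max\{\xi_a,\xi'_a\}\ge\tau\}$$

have at most $K$ elements. Labels with $\xi_a'<2\tau$ contribute at most $2\tau\Lambda$ to $\sum\xi_a\xi_a'$. Labels with $\xi_a<2\tau$ contribute at most $C\sqrt{2\tau\Lambda}$, by the Cauchy–Schwarz inequality. Thus

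$$\sum_a\xi_a\xi'_a\le\frac\gamma8+C\sum_{a\in\mathcal A(k,j)}\xi_a. \tag{4.7}$$

Let $\mathbf 1_i$ be the $i$-th unit vector. If $i\ne j$ and $k_i>0$, then replacing $k$ by $k-\mathbf 1_i$ changes one of the functions $\Phi_{k,j},\Psi_{k,j}$ by at most $3\Lambda/M$ everywhere. By (4.1), either all $\xi_a$ or all $\xi'_a$ change by at most τ. Therefore

$$\mathcal A(k,j)\subseteq\mathcal L(k-\mathbf 1_i,j). \tag{4.8}$$

Fix the variables $w_i,w_i',w_i'',\zeta_i$, which are independent of the chain and of $B$. For $|I|\le s$, let $A_I$ be the union of the sets $\pi_{j,\max I}(\mathcal A(k,j))$ over all $k$ with support $I$ and all $j$ with $k_j=2M$. By consistency, $\Phi_{k,j}$ and $\Psi_{k,j}$ can be computed from $q_{\min I}$ and the maps $\pi_{\min I,i}$ with $i\in I$. So the sets $A_I$ form a local list system with parameters $s,d$.

With probability at least $1-\eta$ there is a map $e$ satisfying (3.1), and we take the first one in a fixed order. It depends on the data, but not on the drawn $k$ and $j$. We apply $e$ to labels of any layer by first projecting them to $L_r$. By (3.1),

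$$k_{e(a)}>0\qquad\text{for all }a\in\mathcal A(k,j). \tag{4.9}$$

*Labels with $e(a)\ne j$.* Fix data for which $e$ exists, and fix $j$. If $k_i>0$ and $i\ne j$, the probability of $k$ is λ times that of $k-\mathbf 1_i$. By (4.8) and (4.9),

$$\begin{aligned}\Pr[e(\mathcal A(k,j))\not\subseteq\{j\}]&\le\sum_{i\in B\setminus\{j\}}\Pr[k_i>0,\ i\in e(\mathcal L(k-\mathbf 1_i,j))]\\&\le\lambda\sum_{i\in B\setminus\{j\}}\Pr[i\in e(\mathcal L(k,j))]\le\lambda K=\eta.\end{aligned}$$

Thus, outside an event of probability at most $2\eta$, the map $e$ exists and equals $j$ on $\mathcal A(k,j)$.

*Labels with $e(a)=j$.* For $t>0$, convolve $\phi_q$ in the variable $y$ with a smooth density supported in $[-t,t]^{L_1}$. The result $\phi^t_q$ is Λ-Lipschitz and differentiable in $y$, and differs from $\phi_q$ by at most $\Lambda t$. For $b\in L_1$ put $\Gamma_b(k)=|\partial_{y_b}\phi_q^t(X(k))|$. These numbers do not depend on $j$, and $\sum_b\Gamma_b(k)\le\Lambda$. By (4.1) and the chain rule,

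$$\xi_a\le C\Lambda t+\mathbb E_{\zeta_j}\sum_{b:\,\pi_{1,j}(b)=a}\Gamma_b(k).$$

The set $\mathcal A(k,j)$ does not depend on $\zeta_j$. Consequently

$$\begin{aligned}\mathbb E\sum_{a\in\mathcal A(k,j)}\xi_a&\le KC\Lambda t+\mathbb E\sum_{b:\,\pi_{1,j}(b)\in\mathcal A(k,j)}\Gamma_b(k)\\&\le KC\Lambda t+2\eta\Lambda+\mathbb E\sum_{b:\,e(b)=j}\Gamma_b(k),\end{aligned}$$

where the last sum is taken to be zero if $e$ does not exist. For fixed data, the sets $\{b:e(b)=j\}$ are disjoint for different $j$. Formula (4.6) therefore bounds the last expectation by $\Lambda/(sP(2M))\le\eta\Lambda$. Letting $t\to0$ and using (4.7), we obtain

$$\mathbb E\sum_a\xi_a\xi'_a\le\frac\gamma8+3C\eta\Lambda=\frac\gamma4.\qquad∎$$

## 5 Distance Constraints

We now turn a label cover problem into distance constraints. The construction depends on distinct positive integers $\delta_1,\ldots,\delta_m$ and on two positive integers $N$ and $R$, all of them constants.

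A *formal point* is a pair $(Q,x)$, where $Q$ is a tuple of length $N$ and $x:L_Q\to\mathbb Z$. The *atoms* are the formal points with $|x|\le R$. For each distance δ, let $\preceq_\delta$ be the smallest reflexive and transitive relation on formal points with the following properties:

- $(Q,x\circ\pi)$ and $(Q',x)$ are related in both directions for every link $\pi:L_Q\to L_{Q'}$;
- $(Q,x)\preceq_\delta(Q,x')$ if every value of $x'-x$ is a nonnegative multiple of $2\delta$.

We prescribe the distance δ between the atoms $(Q,x)$ and β whenever

$$(Q,x-\delta)\preceq_\delta\beta\preceq_\delta(Q,x+\delta). \tag{5.1}$$

**Theorem 5.1** *For fixed alphabets, the constraints (5.1) can be computed in polynomial time. If the label cover problem has value 1, they have an exact solution in $\mathbb R$.*

*Proof.* There are polynomially many formal points with $|x|\le R+\delta$. Map each integer $t$ to the nearest element of $(t+2\delta\mathbb Z)\cap[-R-\delta,R+\delta]$. Applied to all entries, this map fixes those points and preserves both kinds of generating relations. Hence (5.1) can be decided by computing a transitive closure on those points alone.

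A labeling that passes all tests selects a label $a_Q\in L_Q$ for each $Q$. Place $(Q,x)$ at $x(a_Q)$. If $\alpha\preceq_\delta\beta$, then the position of β exceeds that of α by a nonnegative multiple of $2\delta$, because this holds for the generating relations. An atom β that satisfies (5.1) is therefore at $x(a_Q)-\delta$ or at $x(a_Q)+\delta$. ∎

We call the construction *degenerate* if it joins an atom to itself or gives two different distances to one pair. By Theorem 5.1 this cannot happen when the value is 1. In that case our reductions will output a fixed negative instance.

To apply Theorem 4.3 we need continuous parameters. For $t\in\mathbb R$ and a parity κ, let $[t]_\kappa$ be the unique integer of parity κ in $(t-1,t+1]$. It is nondecreasing in $t$, and

$$[t+n]_{\kappa+n}=[t]_\kappa+n,\qquad n\in\mathbb Z. \tag{5.2}$$

For $Y=(Y_1,\ldots,Y_m)\in(\mathbb R^m)^{L_Q}$ and $\kappa\in(\mathbb Z/2\mathbb Z)^m$, put

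$$x(Y,\kappa)=\sum_{l=1}^m\delta_l[Y_l]_{\kappa_l},\qquad\alpha_Q(Y,\kappa)=(Q,x(Y,\kappa)).$$

Given a set $A$ of atoms and an index $i$, let $t^*$ be the infimum of the $t\ge0$ such that

$$\alpha_Q(Y-t\mathbf 1_i,\kappa)\preceq_{\delta_i}\beta\preceq_{\delta_i}\alpha_Q(Y+t\mathbf 1_i,\kappa)\qquad\text{for some }\beta\in A, \tag{5.3}$$

with $t^*=\infty$ if there is none. Here $t$ is added to or subtracted from every entry of $Y_i$. Define $\phi_Q^{A,i,\kappa}(Y)=\max\{0,1-t^*\}$.

**Theorem 5.2** *The functions $\phi_Q^{A,i,\kappa}$ have the following properties.*

*(a) They form a consistent family of Borel functions with values in $[0,1]$, and are 1-Lipschitz in $Y_i$.*

*(b) If $n:L_Q\to\mathbb Z^m$ satisfies $\sum_l\delta_ln_l=0$, and $n(a)\equiv\kappa'$ modulo 2 for all $a$, then $\phi_Q^{A,i,\kappa+\kappa'}(Y+n)=\phi_Q^{A,i,\kappa}(Y)$.*

*(c) If $\alpha_Q(Y,\kappa)\in A$, then $\phi_Q^{A,i,\kappa}(Y)=1$.*

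*(d) If $\phi_Q^{A,i,\kappa}(Y)>0$ and $\alpha_Q(Y,\kappa+\mathbf 1_i)$ is an atom, then this atom has prescribed distance $\delta_i$ from an atom of $A$.*

*Proof.* Consistency holds because rounding commutes with composition by a link. Increasing entries of $Y_i$ increases $\alpha_Q(Y,\kappa)$ in the relation $\preceq_{\delta_i}$. So if (5.3) holds for $t$ and we change $Y_i$ by at most $t'$, then it holds for $t+t'$. This gives the Lipschitz bound. The other $Y_l$ enter only through their roundings, so the functions are Borel.

Part (b) follows from (5.2), and part (c) from taking $t=0$. In part (d), relation (5.3) holds for some $t<1$ and hence for $t=1$. By (5.2),

$$x(Y\pm\mathbf 1_i,\kappa)=x(Y,\kappa+\mathbf 1_i)\pm\delta_i,$$

so (5.3) with $t=1$ is the required instance of (5.1). ∎

The periods in Section 4 come from the integer relation between two distances. For $i<j$ write $g\delta_i=g'\delta_j$ with coprime positive integers $g,g'$, and define

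$$J_{i,j}(y,z)=2gy\,\mathbf 1_i-2g'z\,\mathbf 1_j. \tag{5.4}$$

By part (b), all the functions above become periodic in $X$ when $Y$ is the sum of $J_{i,j}X$ and a fixed array. Those with index $i$ are $2g$-Lipschitz in $y$, and those with index $j$ are $2g'$-Lipschitz in $z$. Moreover, replacing $X$ by $X+\frac12$ has the same effect as adding $g\mathbf 1_i+g'\mathbf 1_j$ to κ.

## 6 Complexity Results

Call a set of atoms *independent* if it contains no pair with a prescribed distance. We first show that many levels force all independent sets to be small.

**Theorem 6.1** *Suppose that $D$ has $m\ge2$ levels, and let $\gamma\in(0,1)$. It is NP-hard to distinguish $D$-problems that have an exact solution in $\mathbb R$ from $D$-problems in which some probability distribution on the atoms gives every independent set probability at most $1/(m+1)+\gamma$.*

*Proof.* Choose $\delta_1,\ldots,\delta_m\in D$ with strictly increasing levels. Take $r,R_0,\sigma$ from Theorem 4.3 with $\Lambda=4\Delta$, and apply the construction of Section 5 to the problems of Theorem 3.1, with

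$$N=(r-1)\binom m2,\qquad R\ge m\Delta(2m\Delta R_0+1).$$

If the construction is degenerate, output instead $m+1$ atoms with all distances equal to Δ. Theorem 5.1 covers value 1, so assume that the value is at most σ and that the construction is not degenerate.

For each pair $i<j$ draw an independent copy $(\omega^{i,j},q^{i,j},X^{i,j})$ of the variables of Theorem 4.3. Let $Q$ be the concatenation of the tuples $q^{i,j}$. For $a=(a^{i,j})\in L_Q$ put

$$Y(a)=\sum_{i<j}J_{i,j}X^{i,j}(a^{i,j}).$$

Choose κ uniformly and independently. Our choice of $R$ makes $\alpha=\alpha_Q(Y,\kappa)$ an atom, and its law is the required distribution.

Let $A$ be independent, and put

$$o_i=\phi_Q^{A,i,\kappa}(Y)-\phi_Q^{A,i,\kappa+\mathbf 1_i}(Y).$$

Then $|o_i|\le1$. Adding $\mathbf 1_i$ to κ changes the sign of $o_i$, so $\mathbb E\,o_i=0$. If $\alpha\in A$, the first term is 1 by Theorem 5.2(c), and the second is 0 by Theorem 5.2(d) and independence. Thus all $o_i$ equal 1 when $\alpha\in A$.

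Fix $i<j$, and condition on κ and on the variables of all other pairs. As functions of $q^{i,j}$ and $X^{i,j}$, the quantities $o_i,o_j$ are Λ-admissible, because $g,g'\le\Delta$ in (5.4). Since $\delta_i$ has the lower level, $g$ is even and $g'$ is odd. Adding $\frac12$ to $X^{i,j}$ therefore changes the sign of $o_j$, and (4.4) shows that $o_j$ has conditional mean zero given $\omega^{i,j}$. Now (4.5) gives $|\mathbb E\,o_io_j|\le\gamma$. It follows that

$$(m+1)^2\Pr[\alpha\in A]\le\mathbb E\Bigl(1+\sum_io_i\Bigr)^2\le m+1+m^2\gamma,$$

which is the required bound. ∎

Integers with different levels can have ratios arbitrarily close to 1. This observation gives the main result.

**Theorem 6.2** *For every $\eta\in(0,1)$ and $p\ge1$ there is a finite set $D$ of positive integers, with largest element Δ, such that it is NP-hard to distinguish $D$-problems that have an exact solution in $\mathbb R$ from $D$-problems that have no $(1-\eta)\Delta$-optimal solution in $\mathbb R^p$.*

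*Proof.* Let $T=\lceil8\sqrt p/\eta\rceil+2$ and $m=T^p$. Put

$$D=\{2^\ell-2^i:0\le i<m\},$$

where $\ell\ge m$ is so large that $\min D\ge(1-\eta/2)\Delta$. This set has $m$ levels. In a $(1-\eta)\Delta$-optimal solution, every constrained pair is at distance between $\eta\Delta/2$ and $2\Delta$.

Partition $\mathbb R^p$ into a grid of half-open cubes with side $\eta\Delta/(4\sqrt p)$, and color each cube by its grid coordinates modulo $T$. Two points of the same color are at distance at most $\eta\Delta/4$ or more than $2\Delta$. The solution thus divides the atoms into $m$ independent sets, and under any distribution one of them has probability at least $1/m$. The result follows from Theorem 6.1 with $\gamma<1/m-1/(m+1)$. ∎

A proposed rational solution can be checked in polynomial time, so finding a solution with this tolerance is NP-hard even when an exact solution in $\mathbb R$ is known to exist. The same holds for relative error $1-\eta$, which is a stronger requirement. On the line we can give an explicit bound.

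**Corollary 6.3** *If $D$ has $m\ge2$ levels and smallest element δ, then it is NP-hard to distinguish $D$-problems with an exact solution in $\mathbb R$ from those with no ε-optimal solution in $\mathbb R$, for every fixed*

$$0\le\varepsilon<\delta-\frac{\delta+\Delta}{m+1}.$$

*Proof.* In an ε-optimal solution, constrained pairs are at distances in $[\delta-\varepsilon,\Delta+\varepsilon]$. Reduce the positions modulo $\delta+\Delta$. The atoms in a half-open arc of length $\delta-\varepsilon$ form an independent set. By averaging, some such arc has probability at least $(\delta-\varepsilon)/(\delta+\Delta)>1/(m+1)$. Now use Theorem 6.1. ∎

For example, let $D=\{1,\ldots,\Delta\}$ with $\Delta\ge16$, and let $m=\lfloor\frac12\log_2\Delta\rfloor$. The $2^m$ largest elements have at least $m$ levels. Applying the corollary to them gives hardness whenever $0\le\varepsilon\le\Delta-\sqrt\Delta-4\Delta/\log_2\Delta$.

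For two distances, the algorithm of Theorem 2.1 is optimal. To treat absolute and relative errors together, fix bounds $0\le l_\delta\le\delta\le u_\delta$ for each $\delta\in D$. A placement *meets the bounds* if each pair with prescribed distance δ is at a distance in $[l_\delta,u_\delta]$.

**Theorem 6.4** *Suppose that $D$ has two elements and that no placement of $\mathcal T_D$ in $\mathbb R^p$ meets the bounds. Then it is NP-hard to distinguish $D$-problems that have an exact solution in $\mathbb R$ from $D$-problems for which no placement in $\mathbb R^p$ meets the bounds.*

*Proof.* Given any coloring of the atoms, write $b\sim_\delta b'$ if some atoms of colors $b$ and $b'$ have prescribed distance δ. Say that the coloring *contains the model* if the atoms of $\mathcal T_D$ can be mapped to colors so that each constraint with distance δ goes to a pair related by $\sim_\delta$.

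We first find a constant $k$ such that a placement meeting the bounds gives a $k$-coloring that does not contain the model. By compactness there is $t\in(0,1]$ such that $\mathcal T_D$ cannot meet the bounds even when they are relaxed by $2t$. Let $u=2+\max u_\delta$. Partition the torus $(\mathbb R/4u\mathbb Z)^p$ into $k$ cubes of diameter at most $t$, and color each atom by the cube containing its position.

If this coloring contained the model, the centers of the cubes would place $\mathcal T_D$ on the torus within the relaxed bounds. Every pair in $\mathcal T_D$ is constrained, so these centers lift to a ball of radius $u$ in $\mathbb R^p$. In such a ball, Euclidean and toral distances agree. This contradicts the choice of $t$.

It now suffices to give a reduction in which every $k$-coloring of a negative instance contains the model. Write $D=\{\delta_1,\delta_2\}$, where the level of $\delta_1$ is at most that of $\delta_2$. In (5.4), $g'$ is then odd, and $g$ is even exactly when the levels differ. Apply Theorem 4.3 with $\Lambda=4\Delta$ and $\gamma=1/(2k^4)$, and use the construction of Section 5 with $N=r-1$ and $R\ge2\Delta(2\Delta R_0+1)$.

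If the construction is degenerate and the levels differ, output $\mathcal T_D$. If it is degenerate and the levels agree, output $k+1$ atoms and, for each pair of them, a new atom at distance $\delta_1$ from one and $\delta_2$ from the other. Two of the $k+1$ atoms share a color, so every $k$-coloring contains the model.

Assume now that the value is at most σ and that the construction is not degenerate. Let $A_1,\ldots,A_k$ be the color classes, and put $Y=J_{1,2}X$. Let $f(q,X)$ be the pair of colors of $\alpha_q(Y,(0,0))$ and $\alpha_q(Y,(1,0))$. By Theorem 5.2(c) and (d), these two colors are related by $\sim_{\delta_1}$. For each value $b=(b_0,b_1)$ of $f$, define

$$\Phi^b_q(X)=\prod_{i=0}^1\phi_q^{A_{b_i},1,(i,0)}(Y),\qquad\Psi^b_q(X)=\prod_{i=0}^1\phi_q^{A_{b_i},2,(i+g,1)}(Y).$$

These families are Λ-admissible. If $f(q,X)=b$, then Theorem 5.2(b) and (c) give $\Phi_q^b(X)=\Psi_q^b(X+\frac12)=1$. By (4.4), both $\Phi^b_q(X)$ and $\Psi^b_q(X)$ have conditional mean at least $\Pr[f=b\mid\omega]$. There are at most $k^2$ values of $b$, so (4.5) gives

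$$\sum_b\mathbb E\,\Phi_q^b(X)\Psi_q^b(X)\ge\mathbb E\sum_b\Pr[f=b\mid\omega]^2-k^2\gamma\ge\frac1{k^2}-\frac1{2k^2}>0.$$

Choose $b,q,X$ for which the product is positive, and let $f(q,X)=(b_0',b_1')$. Theorem 5.2(d), applied to the four factors, shows that

$$b_i\sim_{\delta_1}b'_{i+1},\qquad b_i\sim_{\delta_2}b'_{i+g},\qquad i=0,1,$$

with subscripts taken modulo 2. We also have $b_0\sim_{\delta_1}b_1$ and $b_0'\sim_{\delta_1}b_1'$. If $g$ is even, map the strings $(i,0)$ and $(i,1)$ to $b_i$ and $b_i'$. If $g$ is odd, map the two atoms of $\mathcal T_D$ to $b_0$ and $b_1'$. In both cases the coloring contains the model. ∎

**Corollary 6.5** *Let $D$ have two elements, and fix $p\ge1$ and $\varepsilon\ge0$. For $D$-problems that have an exact solution in $\mathbb R$, finding an ε-optimal solution in $\mathbb R^p$ is NP-hard if $\varepsilon<\varepsilon_p(D)$, and takes polynomial time if $\varepsilon>\varepsilon_p(D)$.*

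*Proof.* Use Theorem 2.1, and Theorem 6.4 with $l_\delta=\max\{0,\delta-\varepsilon\}$ and $u_\delta=\delta+\varepsilon$. ∎

For the distances 1 and 2, formula (2.1) shows that the threshold is $2/3$ on the line and $3\sqrt2-4$ in every fixed dimension $p\ge2$. The same two theorems show that, on the line, relative error $1/2$ can be attained in polynomial time and every smaller relative error is NP-hard to attain. We do not know whether $\varepsilon_p(D)$ is the exact threshold for every set of three or more distances.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[2] S. G. Bobkov, F. Götze, and C. Houdré, *On Gaussian and Bernoulli covariance representations*, Bernoulli, 7 (2001), pp. 439–451.

[3] G. M. Crippen and T. F. Havel, *Distance Geometry and Molecular Conformation*, John Wiley & Sons, 1988.

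[4] I. Dinur, V. Guruswami, S. Khot, and O. Regev, *A new multilayered PCP and the hardness of hypergraph vertex cover*, SIAM J. Comput., 34 (2005), pp. 1129–1146.

[5] Y. Fei, D. Minzer, and S. Wang, *On the hardness of 4-to-1 games with perfect completeness*, Preprint arXiv:2610.12378, 2026.

[6] M. Kupperschmitt and L. Liberti, *On Saxe's theorems about the complexity of the distance geometry problem*, Preprint arXiv:2602.00001, 2026.

[7] L. Liberti, C. Lavor, N. Maculan, and A. Mucherino, *Euclidean distance geometry and applications*, SIAM Rev., 56 (2014), pp. 3–69.

[8] J. Matoušek and A. Sidiropoulos, *Inapproximability for metric embeddings into $\mathbb R^d$*, Preprint arXiv:0807.2472, 2008.

[9] J. J. Moré and Z. Wu, *ε-optimal solutions to distance geometry problems via global continuation*, Preprint MCS-P520-0595, Argonne National Laboratory, Argonne, Illinois, 1995.

[10] OpenAI, *Hardness of finding large independent sets in three-colorable graphs*, Preprint, github.com/openai/math, September 2026.

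[11] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[12] J. B. Saxe, *Embeddability of weighted graphs in k-space is strongly NP-hard*, in Proc. 17th Allerton Conference in Communications, Control and Computing, 1979, pp. 480–489.
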